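\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\newtheorem{counterexample}[prop]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
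\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Plug-in Consistency Beyond Sequential Sampling:\\ A Sharp Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kriging treats the evaluation locations of a Gaussian random function $\rf$ as deterministic. This is known to be correct when the locations are chosen sequentially. We show that it can also be correct for data that no sequential strategy can produce, and we determine the exact size at which this becomes possible. For every $k\ge2$ we construct a finite random design that is valid for all nondegenerate continuous Gaussian priors and, with probability close to one, consists of $k$ points whose values solve an equation exactly. Sequential sampling almost surely never finds such points. The number of points in our design can have any prescribed moment of order $o(n^k)$ bounded, uniformly in $\rf$. In contrast, if its $k$-th moment is bounded in this sense, then every $k$-point event that a valid design can realize can be realized sequentially. This converse holds for Mat\'ern and squared exponential covariances and for Brownian motion, among others. Consequently, a moment bound forces all valid designs to be reweighted sequential designs if and only if it is of superpolynomial order.
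\end{abstract}

\section{Introduction}

In spatial statistics and Bayesian optimization, an unknown function is modelled as a Gaussian random function $\rf=(\rf(x))_{x\in\X}$ and evaluated on a finite set $\rS$. The set $\rS$ usually depends on $\rf$, but the posterior is computed with the kriging formula for fixed locations. Following Benning \cite{benning}, we speak of \emph{plug-in consistency} (PIC) when the result is correct. It can be wrong, as in preferential sampling \cite{diggle}. It is correct whenever each location is chosen from earlier observations and independent randomness. Bect, Bachoc and Ginsbourger \cite{bect} prove this for non-randomized strategies, and Benning \cite{benning} proves it for conditionally independent ones.

\smallskip

In this paper we ask for the converse: \emph{is sequential sampling the only reason why random locations may be treated as deterministic?} A sequential design remains PIC if its law is reweighted by a function of the observed data in a way that preserves the law of $\rf$. So the question is whether a PIC design can produce data that have probability zero under every sequential strategy.

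It can. For $\X=[0,1]^3$ and a large integer $M$, Counterexample~\ref{ex:explicit} gives a finite PIC design which, with probability close to one, consists of two points with
\[
 \rf(x)+\rf(x')-M\langle x,x'\rangle\in\Z .
\]
No sequential strategy finds such a pair, even if it runs forever, because whichever value is observed second has a density. Nevertheless the posterior is exactly the kriging posterior.

Our main result (Theorem~\ref{thm:main}) locates the boundary of this phenomenon. For $k\ge 2$ and nondecreasing $\Phi$, the condition
\[
 \E\bigl[\Phi(|\rS|)\mid\rf\bigr]\le\text{const}
\]
prevents PIC designs from containing such exceptional $k$-tuples \textbf{if and only if}
\[
 \liminf_{n\to\infty}\Phi(n)/n^k>0 .
\]
The exponent has a simple interpretation. The $k$-tuples of a PIC design obey an identity of Wald type, so exceptional tuples must be balanced by other tuples. A design with $n$ points contains about $n^k$ tuples. We show that it is necessary and sufficient to use such large designs with probability of order $n^{-k}$.

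\begin{remark}[Earlier work]
On a finite domain, PIC is Rubin's missingness at random \cite{rubin}. Robins and Gill \cite{robinsgill} showed that not every such mechanism is sequential, and other descriptions of these mechanisms are given in \cite{halpern,gillgrunwald,mathur}. For the Gaussian free field the corresponding objects are the local sets of Schramm and Sheffield \cite{schramm}, and a non-algorithmic local set on three sites appears in \cite{werner}. For related questions about stopping sets of Poisson processes see \cite{last,khezeli}. On a finite domain, however, every PIC design is a reweighting of a uniformly random subset, so the obstruction studied here cannot occur. To our knowledge, neither singular finite designs nor a moment threshold appear in this literature.
\end{remark}

\paragraph*{Outline}
Section~\ref{sec:theory} states the results. Section~\ref{sec:simple} treats two cases that need no moment condition, Section~\ref{sec:general} the general case, and Section~\ref{sec:counter} the explicit counterexample. Applications follow in Section~\ref{sec:applications} and proofs in Section~\ref{sec:proofs}. Appendix~\ref{sec:gauss} recalls Gaussian conditioning, and Appendix~\ref{sec:flexible} verifies our assumption on the covariance for the usual models.

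\section{Plug-in consistent designs}\label{sec:theory}

Throughout, $\X$ is locally compact, separable and metrizable, and $\rf$ is a real-valued continuous Gaussian random function with covariance $\C$. Its law $\mu$ lives on the Polish space $C(\X)$, whose Borel $\sigma$-algebra is generated by the evaluations \cite{benning}. We always assume that $\rf$ is \emph{nondegenerate}: for finite $S\subseteq\X$, the vector $\rf_S=(\rf(x))_{x\in S}$ has an invertible covariance matrix $\C_S$. We denote its density by $p_S$, with $p_\emptyset=1$.

A \emph{data set} is a pair $(S,y)$ with $S$ finite and $y\in\R^S$. We identify it with the subset $\{(x,y_x):x\in S\}$ of $\X\times\R$, and write $\cD_k$ for the standard Borel space of data sets with $k$ points. The \emph{kriging posterior} $\mu_{S,y}$ is the law of
\begin{equation}\label{eq:kriging}
 \rf+\C(\cdot,S)\,\C_S^{-1}(y-\rf_S).
\end{equation}

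\begin{definition}[PIC design]
A \emph{design} is a random finite set $\rS\subseteq\X$ on the same probability space as $\rf$. Its data are $D=(\rS,\rf_\rS)$. The design is \emph{plug-in consistent} (PIC) if
\[
 \Pr(\rf\in\cdot\mid D)=\mu_D\qquad\text{almost surely.}
\]
\end{definition}

\begin{definition}[Sequential designs and polar sets]
A \emph{sequential design} is a sequence $X_1,X_2,\dots$ in which $X_{n+1}$, or the decision to stop, is a measurable function of $\rf(X_1),\dots,\rf(X_n)$ and a random seed independent of $\rf$. It is \emph{finite} if it stops almost surely.

A design or sequential design \emph{hits} a Borel set $A\subseteq\cD_k$ if $k$ of its observations $(x,\rf(x))$ form an element of $A$. The set $A$ is \emph{polar} if every sequential design hits it with probability zero.
\end{definition}

Finite sequential designs are PIC, and each newly observed value has a conditional density given the past (Lemma~\ref{lem:step}). In particular, for every Borel function $\psi$ on the $k$-point subsets of $\X$, the set
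\begin{equation}\label{eq:polar}
 A_\psi=\Bigl\{(S,y)\in\cD_k:\ \sum_{x\in S}y_x-\psi(S)\in\Z\Bigr\}
\end{equation}
is polar. Indeed, at each step only countably many values would complete a solution.

For the converse direction we need to be able to modify $\rf$ locally. Let $H$ be the reproducing kernel Hilbert space of $\C$. For a function $g$ on $\X$ put
\[
 \|g\|_S^2=g_S^T\C_S^{-1}g_S,\qquad \|g\|_n=\sup_{|S|\le n}\|g\|_S .
\]
Note that $\|h\|_n\le\|h\|_H$ for $h\in H$.

\begin{definition}[Flexible]
A function $g$ is \emph{admissible} if, for every $n$, it is the pointwise limit of a sequence $h_j\in H$ with $\sup_j\|h_j\|_n<\infty$. We call $\rf$ \emph{flexible} if, for every compact $K$ and open $O\supseteq K$, some admissible function equals $1$ on $K$ and $0$ outside $O$.
\end{definition}

Admissible functions are Borel and form a vector space. Brownian motion on $(0,\infty)$ is flexible. So is every stationary random function with an almost everywhere positive spectral density, which includes the Mat\'ern and squared exponential models (Proposition~\ref{prop:flexible}).

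\subsection{Simplified case: Single evaluations and dependent designs}\label{sec:simple}

A single observation in a PIC design is never exceptional, however large the design is.

\begin{prop}[Single evaluations]\label{prop:single}
If $\rf$ is flexible, then every PIC design hits every polar set $A\subseteq\cD_1$ with probability zero.
\end{prop}

Designs that use no additional randomness are not exceptional either. They can be found by posterior sampling.

\begin{prop}[Dependent designs]\label{prop:dependent}
Let $\rS=\Sigma(\rf)$ be PIC, where $\Sigma$ is a Borel map. Starting without data, repeat the following round. Draw $\rf'$ from the kriging posterior of the current data. If all points of $\Sigma(\rf')$ have been evaluated, stop and return $\Sigma(\rf')$. Otherwise evaluate $\rf$ on $\Sigma(\rf')$.

Almost surely this procedure returns $\rS$ after at most $|\rS|$ rounds of evaluations. In particular, $\rS$ hits every polar set with probability zero.
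\end{prop}

\subsection{General case: The moment threshold}\label{sec:general}

A \emph{gauge} is a nondecreasing function $\Phi\colon\N_0\to[1,\infty)$.

\begin{theorem}[Moment threshold]\label{thm:main}\leavevmode
\begin{enumerate}[label={\normalfont(\roman*)}]
\item\label{it:suff} \textbf{With a $k$-th moment, all $k$-point events are sequential.} Let $k\ge1$, let $\rf$ be flexible, and let $\rS$ be a PIC design such that, for a constant $M$,
\begin{equation}\label{eq:moment}
 \E\bigl[|\rS|^k\mid\rf\bigr]\le M\qquad\text{almost surely.}
\end{equation}
Then there is a sequential design with at most $k$ evaluations that has the following property. Every Borel set $A\subseteq\cD_k$ that $\rS$ hits with positive probability is hit by this sequential design with positive probability.

\item\label{it:sharp} \textbf{With any weaker moment, they are not.} Let $k\ge2$, let $\X$ be uncountable, let $\epsilon>0$, and let $\Phi$ be a gauge with $\liminf_n\Phi(n)/n^k=0$. Then there are a Borel function $\psi$ and a probability kernel $\pi$ from $C(\X)$ to the finite subsets of $\X$ such that, for \textbf{every} nondegenerate continuous Gaussian $\rf$, the design $\rS\sim\pi(\rf,\cdot)$ is PIC and almost surely
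\[
 \E\bigl[\Phi(|\rS|)\mid\rf\bigr]\le\Phi(k)+\epsilon,
 \qquad
 \Pr(D\in A_\psi\mid\rf)\ge1-\epsilon .
\]
Here $A_\psi\subseteq\cD_k$ is the polar set \eqref{eq:polar}.
\end{enumerate}
\end{theorem}

Call a design \emph{$\Phi$-bounded} if $\E[\Phi(|\rS|)\mid\rf]$ is essentially bounded. Call it a \emph{reweighted sequential design} if the law of $(\rf,D)$ has a density with respect to the corresponding law of a finite sequential design, and this density depends only on $D$. Such designs are PIC.

\begin{corollary}[Exact range of the converse]\label{cor:main}
Let $\rf$ be flexible, $\X$ uncountable and $\Phi$ a gauge.
\begin{enumerate}[label={\normalfont(\alph*)},noitemsep]
\item Let $k\ge2$. Every $\Phi$-bounded PIC design hits every polar subset of $\cD_k$ with probability zero if and only if $\liminf_n\Phi(n)/n^k>0$.
\item Every $\Phi$-bounded PIC design is a reweighted sequential design if and only if $\Phi$ grows faster than every polynomial.
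\end{enumerate}
\end{corollary}

\begin{proof}
If the lower limit is positive, then $n^k\le c\,\Phi(n)$ for some $c$, so $\Phi$-boundedness implies \eqref{eq:moment}. Theorem~\ref{thm:main} now gives (a) and the necessity in (b). If $\Phi$ is superpolynomial, mix the empty design and the sequential designs from \ref{it:suff} for all $k\ge1$, with positive weights. The data law $\nu'$ of the mixture dominates the law $\nu$ of $D$. The two joint laws are $\mu_{S,y}(df)\,\nu(dS,dy)$ and $\mu_{S,y}(df)\,\nu'(dS,dy)$, so their density is $d\nu/d\nu'$.
\end{proof}

\begin{remark}[Scope]
Part \ref{it:suff} assumes validity for a single prior, while part \ref{it:sharp} provides validity for all of them. The moments are conditional on $\rf$, like the worst-case expected cost of a randomized algorithm. We do not claim \ref{it:suff} under an unconditional moment bound.
\end{remark}

\subsection{Counterexample}\label{sec:counter}

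The following design has heavier tails than the one in Theorem~\ref{thm:main}\,\ref{it:sharp}, but it is explicit and shows the mechanism. Write $\e(t)=\exp(2\pi it)$.

\begin{counterexample}[A PIC design that solves an equation]\label{ex:explicit}
Let $\X=[0,1]^3$ and $M\in\N$. For $g\in C(\X)$ put
\[
 \Delta_g(x,x')=g(x)+g(x')-M\langle x,x'\rangle,
 \qquad
 B_\lambda(g)=\iint\e(\lambda\Delta_g)\,dx\,dx' .
\]
Let $L_g=\sum_{\lambda\in\Z}\e(\lambda\Delta_g)\,dx\,dx'$ be the local time of $\Delta_g$ on the integers, which is constructed in Lemma~\ref{lem:construction}. Its mass $1+2\sum_{\lambda\ge1}\re B_\lambda(g)$ depends on $g$. We cancel this dependence one frequency at a time.

For $\lambda\ge1$ put $N=M\lambda$. Let $v,v'$ be independent and uniform on $[0,1/N)^3$, and consider the grids $v+N^{-1}\{0,\dots,N-1\}^3$ and $v'+N^{-1}\{0,\dots,N-1\}^3$. On their product, the matrix $\e(-N\langle x,x'\rangle)$ is the Fourier matrix of $(\Z/N\Z)^3$ up to unimodular diagonal factors. Its operator norm is therefore $N^{3/2}$. Whenever $|u|,|u'|\le1$, it follows that
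\begin{equation}\label{eq:grid}
 \Bigl|N^{-6}\sum_{x,x'}\e(-N\langle x,x'\rangle)\,u(x)u'(x')\Bigr|\le N^{-3/2}\eqqcolon c_\lambda .
\end{equation}
So the grid average $\hat B_\lambda(g)$ of $\e(\lambda\Delta_g)$ has mean $B_\lambda(g)$ and modulus at most $c_\lambda$.

Now select a pair $\{x,x'\}$ with weight $L_\rf$, or select the union of the two grids at frequency $\lambda$ with weight $2(c_\lambda-\re\hat B_\lambda(\rf))\ge0$. The total weight is the constant $1+2\sum_\lambda c_\lambda$. After normalization this is a PIC design for every $\rf$. With probability at least $1-11M^{-3/2}$ it is a pair with $\Delta_\rf(x,x')\in\Z$. These claims are proved in Section~\ref{sec:proof sharp}.
\end{counterexample}

\section{Applications}\label{sec:applications}

\subsection{Level sets and optimization}

\begin{example}[Exact level points]
Let $\rf$ be flexible and $a\in\R$. Suppose that a data set contains, with positive probability, a point at which $\rf(x)=a$ exactly, such as a point on a surveyed contour line. The set $\X\times\{a\}$ is polar, so by Proposition~\ref{prop:single} the kriging formula is not the true posterior. This cannot be repaired by randomizing the choice of the point or by adding finitely many further evaluations in any way.
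\end{example}

\begin{example}[Transfer of almost sure statements]
Any almost sure statement about all $k$-tuples of observations that holds for sequential designs holds for all PIC designs with \eqref{eq:moment}, if $\rf$ is flexible. For instance, pairs with $\rf(x)=\rf(x')$ form a polar set. So a bounded conditional second moment guarantees that the best observed point is unique.
\end{example}

\subsection{Local sets of Brownian motion}

Let $\rf$ be Brownian motion on $(0,\infty)$. A design is PIC exactly when, given its data, the path consists of independent Brownian bridges followed by a Brownian motion. PIC designs are thus the finite local sets of the one-dimensional free field.

\begin{example}[Local sets that cannot be explored]
Let $\alpha\in[1,2)$, and apply Theorem~\ref{thm:main}\,\ref{it:sharp} with $k=2$ and $\Phi(n)=\max\{1,n\}^\alpha$. We obtain a local set with $\E[|\rS|^\alpha\mid\rf]\le2^\alpha+\epsilon$. With probability at least $1-\epsilon$ it consists of two times whose data lie in $A_\psi$. Hence any sequential exploration of the path, even an infinite one, covers $\rS$ with probability at most $\epsilon$. For $\alpha=2$, no local set hits a polar set of pairs with positive probability.
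\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Perturbing the random function}

A PIC design is only specified for $\mu$-almost every function. We first extend it to perturbations of $\rf$ that have independent values at different locations. Fix a PIC design, let $\nu$ be the law of its data, and put $W(dS,dy)=\nu(dS,dy)/p_S(y)$. For a Borel function $g$ define the measure
\[
 P_g(df,dS,dy)=\mu_{S,y-g_S}(df)\,p_S(y-g_S)\,W(dS,dy).
\]
It describes the design applied to $f+g$.

\begin{lemma}[Shifts]\label{lem:shift}
Let $g$ be admissible. Then the $f$-marginal of $P_g$ is at most $\mu$. Under \eqref{eq:moment} it equals $\mu$, and $\int|S|^kF(f)\,dP_g\le M\mu(F)$ for all Borel $F\ge0$.
\end{lemma}

\begin{proof}
First let $h=\sum_ia_i\C(\cdot,x_i)$ be a finite sum. By the Cameron--Martin formula, the law of $\rf+h$ has the continuous $\mu$-density
\[
 \Lambda_h(f)=\exp\Bigl(\sum_ia_i\bigl(f(x_i)-\E\rf(x_i)\bigr)-\tfrac12\|h\|_H^2\Bigr).
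\]
Let $F\ge0$ be bounded and continuous. Disintegration along $\rf_S$ gives
\[
 p_S(y-h_S)\,\mu_{S,y-h_S}(F)=p_S(y)\int F(f-h)\Lambda_h(f)\,\mu_{S,y}(df)
\]
for almost all $y$. By \eqref{eq:kriging} both sides are continuous in $y$, so this holds for all $y$. The PIC property thus shows that $P_h$ is the law of $(\rf-h,D)$ under $\Lambda_h(\rf)\,\Pr$. Hence $P_h$ has $f$-marginal $\mu$, and it inherits the moment bound if \eqref{eq:moment} holds.

Such finite sums are dense in $H$, so we may use them as the approximations $h_j$ of $g$. For each $(S,y)$, the left side above converges as $h_j\to g$. Fatou's lemma gives both claimed inequalities for bounded continuous $F\ge0$, and thereby for all Borel $F\ge0$.

It remains to show that no mass is lost under \eqref{eq:moment}. The ratio $\ell_g=p_S(y-g_S)/p_S(y)$ satisfies $\ell_g^2=\ell_{2g}\exp(\|g\|_S^2)$. Fix $n$ and choose the $h_j$ with $\sup_j\|h_j\|_n<\infty$. Since $\int\ell_{2h_j}d\nu=1$,
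\[
 \int_{|S|\le n}\ell_{h_j}^2\,d\nu\le\exp(\|h_j\|_n^2).
\]
Uniform integrability yields $P_g(|S|\le n)=\lim_jP_{h_j}(|S|\le n)\ge1-Mn^{-k}$. Let $n\to\infty$.
\end{proof}

Let $\varphi$ be the standard normal density. For a finite family $d$ of points of $\X\times\R$ and a function $u$ on $(\X\times\R)^j$, let $u[d]$ be the sum of $u$ over all ordered $j$-tuples of distinct members of $d$. For $j=0$ this sum has one term.

\begin{lemma}[Independent values]\label{lem:cells}
Let $\rf$ be flexible, and let $q\colon\X\times\R\to[0,\infty]$ be lower semicontinuous with $\int q(x,y)\,dy\le1$ for all $x$. For every $r\in\N$ there are a finite set $J_r$, points $(z_i)_{i\in J_r}$ of $\X$, and a measure $Q_r$ of mass at most one, carrying real variables $(\zeta_i)_{i\in J_r}$ and a random set $I\subseteq J_r$, such that
\begin{equation}\label{eq:fatou}
 \liminf_{r\to\infty}\int u\bigl[(z_i,\zeta_i)_{i\in I}\bigr]\,dQ_r
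 \ge\int u[(S,y)]\prod_{x\in S}q(x,y_x)\,W(dS,dy)
\end{equation}
for all $j\ge0$ and all continuous $u\ge0$ on $(\X\times\R)^j$.

If \eqref{eq:moment} holds and $q(x,y)=\varphi(y)$, then $Q_r$ is a probability measure with the following properties. The $\zeta_i$ are independent standard normal, $\E|I|^k\le M$, and
\begin{equation}\label{eq:local}
 \text{given $(I,\zeta_I)$, the $\zeta_i$ with $i\notin I$ are independent standard normal.}
\end{equation}
\end{lemma}

\begin{proof}
Fix a metric on $\X$ and consider the finite measure $m(B)=\E[|\rS\cap B|/(1+|\rS|)]$. By inner regularity there are finitely many disjoint nonempty compact sets $(K_i)_{i\in J_r}$ of diameter at most $1/r$ with $m(\X\setminus\bigcup_iK_i)\le2^{-r}$. Choose $z_i\in K_i$, disjoint open sets $O_i\supseteq K_i$, and admissible functions $b_i$ equal to $1$ on $K_i$ and $0$ outside $O_i$. Choose probability densities $q_i\ge q(z_i,\cdot)$, with $q_i=\varphi$ if $q=\varphi$. For $\xi\in\R^{J_r}$ let $g_\xi=\sum_i\xi_ib_i$, and define
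\begin{gather*}
 \zeta_i=\xi_i+f(z_i),\qquad I=\{i:S\cap O_i\ne\emptyset\},\\
 Q_r(df,dS,dy,d\xi)=\prod_{i\in J_r}q_i(\zeta_i)\;P_{g_\xi}(df,dS,dy)\,d\xi .
\end{gather*}
By Lemma~\ref{lem:shift}, the $(f,\zeta)$-marginal of $Q_r$ is at most $\mu\otimes\bigotimes_iq_i$, with equality under \eqref{eq:moment}. The same lemma and $|I|\le|S|$ give the moment bound. On $\{I=I_0\}$, the restriction of $g_\xi$ to $S$ depends only on $\xi_{I_0}$, and so does $P_{g_\xi}$. Given $(f,S,y,\xi_{I_0})$, the remaining $\zeta_i$ thus have density $\prod_{i\notin I_0}q_i$. This proves \eqref{eq:local}.

Call $S$ \emph{resolved} if its points $x$ lie in distinct sets $K_{i(x)}$. By the Borel--Cantelli lemma, $W$-almost every $S$ is resolved for all large $r$. For resolved $S$ we have $I=\{i(x):x\in S\}$ and $y_x=f(x)+\xi_{i(x)}$ almost everywhere, so
\[
 \zeta_{i(x)}=y_x^r\coloneqq y_x-f(x)+f(z_{i(x)}).
\]
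Integrate out the $\xi_i$ with $i\notin I$, and then use $\int\mu_{S,y-\xi_I}\,p_S(y-\xi_I)\,d\xi_I=\mu$. The integral on the left of \eqref{eq:fatou} is then seen to be at least
\[
 \int_{S\text{ resolved}}\int u\bigl[(z_{i(x)},y^r_x)_{x\in S}\bigr]\prod_{x\in S}q(z_{i(x)},y_x^r)\,\mu(df)\,W(dS,dy).
\]
As $f$ is continuous, $(z_{i(x)},y_x^r)\to(x,y_x)$. Fatou's lemma gives \eqref{eq:fatou}.
\end{proof}

\subsection{Simplified case: Single evaluations and dependent designs}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Evaluation at a fixed point shows that every section $A_x=\{y:(x,y)\in A\}$ is a Lebesgue null set. By inner regularity of $B\mapsto\E[|D\cap B|/(1+|\rS|)]$ we may assume that $A$ is compact. Its closed $\delta$-neighborhood $A^\delta$ is compact for small $\delta$. The functions $x\mapsto\mathrm{Leb}(A^\delta_x)$ are upper semicontinuous and decrease to zero as $\delta\downarrow0$. By Dini's theorem they do so uniformly. Hence there are open sets $U_j\supseteq A$ all of whose sections have measure at most $2^{-j-1}$.

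Apply \eqref{eq:fatou} with $j=0$, $u=1$ and $q=\frac12\varphi+\sum_{j\ge1}\ind_{U_j}$. We get $\int\prod_xq(x,y_x)\,dW\le1$. The product is infinite on all data sets that hit $A$. These data sets are therefore null for $W$, and thus for $\nu$.
\end{proof}

The next proof adapts the classical argument that turns certificates into decision trees \cite{buhrman}. It needs the following substitute for the fact that incompatible certificates intersect.

\begin{lemma}[Intersection]\label{lem:intersect}
Let $d_0$ be a data set with location set $T$, and let $\rf\sim\mu_{d_0}$. Suppose that the data $D=D(\rf)$ of $\rS=\Sigma(\rf)$ satisfy $\Pr(\rf\in\cdot\mid D)=\mu_{d_0\cup D}$. If $D'$ is an independent copy of $D$ with location set $\rS'$, then almost surely $D=D'$ or $\rS\cap\rS'\not\subseteq T$.
\end{lemma}

\begin{proof}
Let $x_1,x_2,\dots$ list each point of a countable dense set infinitely often. Let $Z_n$ consist of $\rf(x_1),\dots,\rf(x_n)$ plus independent standard normal noise, and let $\rf^n$ be a conditionally independent copy of $\rf$ given $Z_n$. Together the $Z_n$ determine $\rf$. For every Borel set $B$ of data sets, martingale convergence thus gives
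\begin{equation}\label{eq:separate}
 \Pr\bigl(D(\rf)\in B,\ D(\rf^n)\notin B\bigr)
 =\E\bigl[\Pr(D\in B\mid Z_n)\Pr(D\notin B\mid Z_n)\bigr]\to0 .
\end{equation}
It also gives $\Cov(\rf(x),\rf^n(x'))\to\Cov(\rf(x),\rf(x'))$.

For $d=(S,y)$, let $\gamma(d)$ be the density of $\rf_{S\setminus T}$ at $y_{S\setminus T}$, and let $\gamma_z(d)$ be the corresponding conditional density given $Z_n=z$. Let $\nu$ be the law of $D$. By the assumption and Bayes' formula, the law of $D$ given $Z_n=z$ has $\nu$-density $\gamma_z/\gamma$. So $(D(\rf),D(\rf^n))$ has the $\nu\otimes\nu$-density
\[
 \frac{\E[\gamma_{Z_n}(d)\gamma_{Z_n}(d')]}{\gamma(d)\gamma(d')} .
\]
The numerator is the Gaussian density of $(\rf_{S\setminus T},\rf^n_{S'\setminus T})$. If $S\cap S'\subseteq T$, it converges to the density of $\rf_{(S\cup S')\setminus T}$, which is positive. By \eqref{eq:separate} and Fatou's lemma, the set $\{d\in B,\ d'\notin B,\ S\cap S'\subseteq T\}$ is $\nu\otimes\nu$-null. Let $B$ run through a countable algebra that separates data sets.
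\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dependent}]
Let $D_j$ be the data collected in the first $j$ rounds, and let $\cF_j$ be generated by the seeds and observations of these rounds. Apply Lemma~\ref{lem:step} repeatedly, starting once from the trivial $\sigma$-algebra and once from $\sigma(D)$. This gives
\[
 \Pr(\rf\in\cdot\mid\cF_j)=\mu_{D_j},\qquad
 \Pr(\rf\in\cdot\mid\cF_j,D)=\mu_{D_j\cup D}.
\]
Conditionally on $\cF_j$, Lemma~\ref{lem:intersect} therefore applies to $\rf$ and the next sample $\rf'$. Almost surely, either $\Sigma(\rf')=\rS$, or $\Sigma(\rf')$ contains a point of $\rS$ that has not been evaluated. If the procedure stops, the first alternative holds. If it continues, it evaluates a new point of $\rS$ in both cases.
\end{proof}

\subsection{General case: The $k$-th moment is sufficient}

\begin{lemma}[Wald identities]\label{lem:wald}
Let $(\zeta_i)_{i\in J}$ be finitely many independent standard normal variables, and let $I$ satisfy \eqref{eq:local}. Let $\eta_i$ be a function of $\zeta_i$ with $\E\eta_i=0$ and $|\eta_i|\le1$. For nonempty $T\subseteq J$, $n\ge1$ and $\delta>0$,
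\begin{align}
 \E\Bigl[\ind_{T\subseteq I}\prod_{i\in T}\eta_i\Bigr]&=0,\label{eq:wald}\\
 \Pr\Bigl(|I|=n,\ \Bigl|\sum_{i\in I}\eta_i\Bigr|\ge\delta n\Bigr)&\le2\exp(-\delta^2n/2).\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Let $Y_i$ be a bounded function of $\zeta_i$ with mean one. By \eqref{eq:local} we have $\prod_{i\in I}Y_i=\E[\prod_{i\in J}Y_i\mid I,\zeta_I]$, so $\E\prod_{i\in I}Y_i=1$. For \eqref{eq:wald}, take $Y_i=1+t_i\eta_i$ and compare coefficients. For \eqref{eq:tail}, take $Y_i=\exp(\pm\delta\eta_i)/\E\exp(\pm\delta\eta_i)$. This is at least $\exp(\pm\delta\eta_i-\delta^2/2)$ by Hoeffding's lemma, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\ref{it:suff}]
Let $\Gamma=(\X\cup\{\infty\})\times[-\infty,\infty]$, where the first factor is the one-point compactification. This space is compact and metrizable. Call a probability measure on $\Gamma^j$ \emph{causal} if each $y_l$ is standard normal and independent of $(x_1,y_1,\dots,x_{l-1},y_{l-1},x_l)$. Call a measure on $\Gamma^j$ \emph{attainable} if it is absolutely continuous with respect to the symmetrization of a causal measure. Countable mixtures of causal measures are causal, so countable sums of attainable measures are attainable.

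Take $Q_r$ from Lemma~\ref{lem:cells} with $q=\varphi$. For $0\le j\le k$ and $n\in\N$ define symmetric measures on $\Gamma^j$ by
\[
 \rho_j^r(u)=\int u[(z_i,\zeta_i)_{i\in I}]\,dQ_r,\qquad
 \rho_{j,n}^r(u)=\int_{|I|\le n}u[(z_i,\zeta_i)_{i\in I}]\,dQ_r .
\]
Their masses are at most $1+M$. Along a subsequence of $r$, they all converge weakly to measures $\rho_j$ and $\rho_{j,n}$. The $\rho_{j,n}$ increase with $n$ and are bounded by $\rho_j$. The remainder $\rho_j^\infty=\rho_j-\sup_n\rho_{j,n}$ is the contribution of very large designs. We will show that every $\rho_j$ is attainable.

For $U\subseteq\{1,\dots,j\}$, let $R_U$ act on measures by replacing the coordinates $(y_l)_{l\in U}$ with fresh independent standard normal variables. For continuous $u$ on $\Gamma$, put $u^\circ(x,y)=u(x,y)-\int u(x,t)\varphi(t)\,dt$, which is again continuous. Below, $j\ge1$ and $u_1,\dots,u_j$ are continuous with $|u_l|\le1/2$. Products of such functions determine finite signed measures on $\Gamma^j$.

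\medskip\noindent\textbf{Step 1: Resampling dominates.}
By \eqref{eq:wald} we have $\rho_j^r(u_1^\circ\otimes\dots\otimes u_j^\circ)=0$. This passes to the limit and means $\sum_U(-1)^{|U|}R_U\rho_j=0$. Hence
\begin{equation}\label{eq:dominate}
 \rho_j\le\sum_{U\ne\emptyset}R_U\rho_j .
\end{equation}

\noindent\textbf{Step 2: Large designs have independent values.}
Summing first over the first index of the tuple and using \eqref{eq:tail}, we get
\begin{align*}
 \bigl|(\rho_j^r-\rho_{j,n}^r)(u_1^\circ\otimes u_2\otimes\dots\otimes u_j)\bigr|
 &\le\int_{|I|>n}|I|^{j-1}\Bigl(\Bigl|\sum_{i\in I}u_1^\circ(z_i,\zeta_i)\Bigr|+j\Bigr)dQ_r\\
 &\le\Bigl(\delta+\frac jn\Bigr)M+2\sum_{m>n}m^k\exp(-\delta^2m/2).
\end{align*}
Let $r\to\infty$, then $n\to\infty$, then $\delta\to0$. We obtain $R_{\{1\}}\rho_j^\infty=\rho_j^\infty$, and by symmetry $R_U\rho_j^\infty=\rho_j^\infty$ for all $U$. In particular $\rho_j^\infty$ is a multiple of a causal measure.

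\medskip\noindent\textbf{Step 3: Induction over $j$.}
The case $j=0$ is trivial. Let $U\ne\emptyset$, and let $\tau$ be the marginal of $\rho_{j,n}$ on the pairs $(x_l,y_l)$ with $l\notin U$. Then $\tau\le n^{|U|}\rho_{j-|U|}$, since this holds before passing to the limit. So $\tau$ is attainable by induction.

Let $\kappa$ be a conditional distribution of $x_U$ given these pairs under $\rho_{j,n}$. The measure $R_U\rho_{j,n}$ arises from $\tau$ by drawing $x_U$ from $\kappa$ and then drawing independent standard normal $y_U$. This operation turns a coordinate permutation of a causal measure into another such measure. Thus $R_U\rho_{j,n}$ is attainable. Since $R_U\rho_j\le\rho_j^\infty+\sum_nR_U\rho_{j,n}$, inequality \eqref{eq:dominate} shows that $\rho_j$ is attainable.

\medskip\noindent\textbf{Step 4: Return to $\rf$.}
Let $\sigma$ be a causal measure whose symmetrization dominates $\rho_k$. Use its conditional distributions of $x_l$ given the earlier pairs as a sequential design for $\rf$. The design stops after $k$ evaluations, or earlier if $\infty$ or a repeated location is drawn. By Lemma~\ref{lem:step}, on tuples with $k$ distinct locations in $\X$, the law of its observations has the positive $\sigma$-density $p_{\{x_1,\dots,x_k\}}(y)/\prod_l\varphi(y_l)$.

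Suppose that this design hits $A\subseteq\cD_k$ with probability zero. Let $\tilde A\subseteq\Gamma^k$ be the symmetric set of all orderings of elements of $A$. Then $\sigma(\tilde A)=0$, and so $\rho_k(\tilde A)=0$. By \eqref{eq:fatou},
\[
 \rho_k(u)\ge\int u[(S,y)]\prod_{x\in S}\varphi(y_x)\,W(dS,dy)
\]
for all continuous $u\ge0$ on $\Gamma^k$. This is an inequality between finite measures, so it holds for $u=\ind_{\tilde A}$. As $W$ is equivalent to $\nu$, the design $\rS$ hits $A$ with probability zero.
\end{proof}

\subsection{General case: The $k$-th moment is necessary}\label{sec:proof sharp}

We first isolate the mechanism of Counterexample~\ref{ex:explicit}. A \emph{weighted sample} $(T,w)$ consists of a random finite set $T$ and a random function $w\ge0$ of the values on $T$. Both are generated measurably from an independent seed. We write $w(g)$ for $w(g_T)$, and $\E\,w(g)$ for the average over the seed.

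Let $\Theta$ be a compact metric space with a probability measure, and let $d\theta$ be the product measure on $\Theta^k$. Let $\iota_1,\dots,\iota_k\colon\Theta\to\X$ be continuous and $\psi\colon\Theta^k\to\R$ Borel. Put
\[
 S_\theta=\{\iota_1(\theta_1),\dots,\iota_k(\theta_k)\},\qquad
 Z_\theta(g)=\sum_{l=1}^kg(\iota_l(\theta_l)),
\]
and $B_\lambda(g)=\int\e\bigl(\lambda(Z_\theta(g)-\psi(\theta))\bigr)\,d\theta$.

\begin{lemma}[From cancellation to a design]\label{lem:construction}
Assume that there are summable sequences $(\delta_\lambda)_{\lambda\ge1}$ and $(c_\lambda)_{\lambda\ge1}$ of nonnegative numbers and weighted samples $(T_\lambda,w_\lambda)$ such that
\begin{align}
 \Bigl|\int\e(-\lambda\psi(\theta))\prod_lu_l(\theta_l)\,d\theta\Bigr|&\le\delta_\lambda
 &&\text{for all complex Borel $u_l$ with $|u_l|\le1$,}\label{eq:C1}\\
 \E\,w_\lambda(g)&=c_\lambda-\re B_\lambda(g)&&\text{for all $g\in C(\X)$.}\label{eq:C2}
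\end{align}
Let $c=1+2\sum_\lambda c_\lambda$. Then there are finite measures $L_g$ on $\Theta^k$ such that
\begin{equation}\label{eq:pi}
 \pi(g,\cdot)=\frac1c\,L_g(\theta:S_\theta\in\cdot)+\frac2c\sum_{\lambda\ge1}\E\bigl[w_\lambda(g)\ind_{T_\lambda\in\cdot}\bigr]
\end{equation}
is a probability kernel. For every $\rf$ the resulting design is PIC. Almost surely, $L_\rf$ is concentrated on $\{\theta:Z_\theta(\rf)-\psi(\theta)\in\Z\}$.
\end{lemma}

\begin{proof}
The Fej\'er means
\[
 \sum_{|\lambda|<n}\Bigl(1-\frac{|\lambda|}n\Bigr)\,\e\bigl(\lambda(Z_\theta(g)-\psi(\theta))\bigr)\,d\theta
\]
are positive measures. By \eqref{eq:C1}, their masses are bounded uniformly in $n$ and $g$, and their integrals against products $u=u_1\otimes\dots\otimes u_k$ of continuous functions converge. Hence they converge weakly to a measure $L_g$, which depends measurably on $g$ and has mass $1+2\sum_{\lambda\ge1}\re B_\lambda(g)$. By \eqref{eq:C2}, $\pi(g,\cdot)$ has mass one.

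The variance of $Z_\theta(\rf)$ is positive and continuous in $\theta$, so it is bounded away from zero. Let $\gamma_\theta$ be the density of $Z_\theta(\rf)$, and let $\mu^{\theta,z}$ be the Gaussian conditional law of $\rf$ given $Z_\theta(\rf)=z$. For $F(g)=\exp(i\sum_ja_jg(x_j))$ and $u$ as above,
\begin{align*}
 \E[F(\rf)L_\rf(u)]
 &=\int u(\theta)\sum_{\lambda\in\Z}\E\Bigl[F(\rf)\,\e\bigl(\lambda(Z_\theta(\rf)-\psi(\theta))\bigr)\Bigr]d\theta\\
 &=\int u(\theta)\sum_{z\in\psi(\theta)+\Z}\gamma_\theta(z)\,\mu^{\theta,z}(F)\,d\theta .
\end{align*}
The first line uses dominated convergence, as the summands have Gaussian decay in $\lambda$ uniformly in $\theta$. The second is Poisson summation for the Schwartz function $z\mapsto\gamma_\theta(z)\mu^{\theta,z}(F)$. These test functions determine finite measures, so
\begin{equation}\label{eq:joint}
 L_f(d\theta)\,\mu(df)=\sum_{z\in\psi(\theta)+\Z}\gamma_\theta(z)\,\mu^{\theta,z}(df)\,d\theta .
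\end{equation}
This proves the last claim.

For $S=S_\theta$, the residual $\rf-\C(\cdot,S)\C_S^{-1}\rf_S$ is independent of $\rf_S$, and $Z_\theta(\rf)$ is a linear function of $\rf_S$. Under $\mu^{\theta,z}$, the conditional law of $f$ given $f_S=y$ is therefore $\mu_{S,y}$. By \eqref{eq:joint}, the first term of \eqref{eq:pi} contributes a measure of the form $\mu_{S,y}(df)\,\nu_0(dS,dy)$ to the law of $(\rf,D)$. So does each other term, because $T_\lambda$ is independent of $\rf$ and $w_\lambda$ depends on $\rf$ only through $\rf_{T_\lambda}$. The sum has the same form, which is the PIC property.
\end{proof}

\begin{proof}[Proof of the claims in Counterexample~\ref{ex:explicit}]
Take $\Theta=\X$ with Lebesgue measure, $\iota_1=\iota_2=\mathrm{id}$ and $\psi(x,x')=M\langle x,x'\rangle$. Averaging \eqref{eq:grid} over the grids gives \eqref{eq:C1}, and $w_\lambda=c_\lambda-\re\hat B_\lambda$ satisfies \eqref{eq:C2}. The two points are distinct almost surely by \eqref{eq:joint}. The grids are selected with probability at most $4\sum_\lambda(M\lambda)^{-3/2}<11M^{-3/2}$.
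\end{proof}

To reach the exponent $k$ we need much cheaper weighted samples. We construct them for the Paley sum hypergraph, a standard quasirandom object \cite{chung}. Completing a polynomial to a constant by nonnegative local terms is an idea familiar from Bernoulli factories \cite{keane} and Sherali--Adams certificates \cite{odonnell}. What we need in addition is a sharp bound on the size-weighted cost.

For an odd prime $p$, let $\chi\colon\F_p\to\{\pm1\}$ be the Legendre symbol, modified by $\chi(0)=1$. Weil's bound \cite[Thm.~5.41]{lidl} implies
\begin{equation}\label{eq:weil}
 \Bigl|\frac1p\sum_{v\in\F_p}\prod_{t\in F}\chi(v+t)\Bigr|\le\frac{2|F|}{\sqrt p}
 \qquad\text{for nonempty }F\subseteq\F_p .
\end{equation}
Let $V=\{1,\dots,k\}\times\F_p$. For $s\in\{\pm1\}^V$ and $v\in\F_p^k$ put
\[
 b_s(v)=\chi(v_1+\dots+v_k)\prod_{l=1}^ks(l,v_l),\qquad
 \beta(s)=p^{-k}\sum_vb_s(v).
\]
For a function $P$ on $\{\pm1\}^V$ define
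\[
 \cost(P)=\inf\Bigl\{\max_s\E\bigl[\Phi(|T|)\,w(s)\bigr]:\ P(s)+\E\,w(s)\text{ is constant in }s\Bigr\},
\]
where $(T,w)$ ranges over the weighted samples in $V$. The cost is positively homogeneous. It is also subadditive, since two weighted samples can be added by choosing one with a fair coin and doubling its weight.

\begin{lemma}[Cheap cancellation]\label{lem:cheap}
If $k\ge2$ and $\liminf_n\Phi(n)/n^k=0$, then $\cost(\beta)\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Since $\Phi$ is nondecreasing,
\begin{equation}\label{eq:gauge}
 \liminf_{m\to\infty}\Phi(am)/m^k=0\qquad\text{for every }a\in\N .
\end{equation}
A \emph{pattern} is a nonempty finite set $G\subseteq\N^k$. Its elements $e$ are called edges, and the pairs $(l,e_l)$ with $e\in G$ are its vertices in part $l$. Let $v_{l,i}$ be independent and uniform in $\F_p$, and put
\[
 b_s(G)=\prod_{e\in G}b_s(v_{1,e_1},\dots,v_{k,e_k}),\qquad t_G(s)=\E\,b_s(G).
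\]
Call $G$ \emph{cheap} if $\cost(t_G)$ and $\cost(-t_G)$ tend to zero as $p\to\infty$. We show that all patterns are cheap. The lemma is the case of a single edge.

\medskip\noindent\textbf{Step 1: Always $\max_s|t_G(s)|\to0$, and patterns with at least $4k$ vertices are cheap.}
By symmetry we may assume that part $k$ has the fewest vertices. Let $a\ge1$ be the number of vertices in the other parts. It is at least half the total. Fix $m$ larger than the number of vertices.

Draw a \emph{box} $v=(v_{l,i})_{l<k,\,i\le m}$ and labels $u=(u_j)$ for the vertices $j$ in part $k$, all independent and uniform in $\F_p$. A \emph{placement} $\alpha$ maps the vertices of each part $l<k$ injectively into $\{1,\dots,m\}$. Let $Y_\alpha$ be the product $b_s(G)$ formed with the box entries selected by $\alpha$ and the labels $u$. Let $Y$ be the average of $Y_\alpha$ over all placements. Then $\E Y=t_G(s)$, and $Y$ uses $s$ at no more than $km$ points. The values $s(k,u_j)$ enter only through a sign common to all $Y_\alpha$. Hence $|Y|$ uses $s$ only on the box.

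Call the box \emph{generic} if the $m^{k-1}$ sums $v_{1,i_1}+\dots+v_{k-1,i_{k-1}}$ are distinct. The probability of this tends to one as $p\to\infty$. For a generic box, let $F_j(\alpha)$ be the set of sums that $\alpha$ assigns to the edges through $j$. Then
\[
 Y_\alpha Y_{\alpha'}=\pm\prod_j\ \prod_{t\in F_j(\alpha)\triangle F_j(\alpha')}\chi(u_j+t),
\]
with a sign that does not depend on $u$. Every vertex lies in an edge, so the sets $F_j(\alpha)$ determine the image of $\alpha$ in each part. If $\alpha$ and $\alpha'$ have different images, \eqref{eq:weil} thus gives $|\E_uY_\alpha Y_{\alpha'}|\le4|G|p^{-1/2}$. The proportion of pairs with equal images is at most $c_Gm^{-a}$, for a constant $c_G$. By the Cauchy--Schwarz inequality,
\[
 \E_u|Y|\le\delta(v)\coloneqq
 \begin{cases}
 \bigl(c_Gm^{-a}+4|G|p^{-1/2}\bigr)^{1/2}&\text{if $v$ is generic,}\\
 1&\text{otherwise.}
 \end{cases}
\]
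This bound does not depend on $s$. It gives $|t_G|\le\E\,\delta(v)$, and $\E\,\delta(v)\to c_G^{1/2}m^{-a/2}$ as $p\to\infty$. Since $m$ is arbitrary, the first claim follows.

The weight
\[
 w=\bigl(|Y|\mp Y\bigr)+\bigl(\delta(v)-\E_u|Y|\bigr)
\]
is nonnegative, uses at most $km$ points, and has mean $\E\,\delta(v)\mp t_G(s)\le2\,\E\,\delta(v)$. Therefore
\[
 \limsup_{p\to\infty}\cost(\pm t_G)\le2c_G^{1/2}\,\Phi(km)\,m^{-a/2}.
\]
If $G$ has at least $4k$ vertices, then $a/2\ge k$, and $G$ is cheap by \eqref{eq:gauge}.

\medskip\noindent\textbf{Step 2: Downward induction over the number of edges.}
Patterns with more than $(4k)^k$ edges have at least $4k$ vertices and are cheap. Let $G\subseteq\{1,\dots,n\}^k$, and assume that all patterns with more edges than $G$ are cheap. The $m^k$ translates $G_z=G+nz$, $z\in\{0,\dots,m-1\}^k$, are edge-disjoint copies of $G$. Together they have at most $knm$ vertices. Consider the nonnegative weight
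\[
 w=m^{-k}\prod_z\bigl(1\mp b_s(G_z)\bigr).
\]
Expanding the product gives
\[
 \E\,w(s)=m^{-k}\mp t_G(s)+R(s).
\]
Here $R$ is a finite linear combination, with coefficients independent of $p$, of functions $t_{G'}$ in which $G'$ is a union of at least two translates. Each such $G'$ has more edges than $G$, so $\cost(R)\to0$. By Step 1, $\max_s\E\,w(s)\to m^{-k}$. Since $\pm t_G-R+\E\,w$ is constant,
\[
 \limsup_{p\to\infty}\cost(\pm t_G)
 \le\limsup_{p\to\infty}\bigl(\cost(\pm t_G-R)+\cost(R)\bigr)
 \le\frac{\Phi(knm)}{m^k}.
\]
By \eqref{eq:gauge}, $G$ is cheap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\ref{it:sharp}]
Put $\delta_\lambda=\epsilon2^{-\lambda-1}$. For each $\lambda\ge1$, Lemma~\ref{lem:cheap} provides an odd prime $p_\lambda\ge2^\lambda$, with associated $\chi_\lambda$ and $\beta_\lambda$, a weighted sample $(T'_\lambda,w'_\lambda)$ and a constant $c'_\lambda$ such that for all $s$
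\begin{equation}\label{eq:level}
 \E\,w_\lambda'(s)=c_\lambda'-\beta_\lambda(s),\qquad
 \E\bigl[\Phi(|T'_\lambda|)\,w_\lambda'(s)\bigr]\le2^{-k}\delta_\lambda .
\end{equation}
Flipping $s$ on the first part changes the sign of $\beta_\lambda$. Thus $0\le c'_\lambda\pm\beta_\lambda\le2^{-k}\delta_\lambda$, and so $|\beta_\lambda|\le c_\lambda'\le2^{-k}\delta_\lambda$.

Let $\Theta=\prod_\lambda\F_{p_\lambda}$ with the uniform product measure. This is a Cantor space. The uncountable Polish space $\X$ contains $k$ disjoint Cantor sets, and we let $\iota_1,\dots,\iota_k$ be homeomorphisms onto them. The signs
\[
 a_\lambda(\theta)=\chi_\lambda(\theta_{1,\lambda}+\dots+\theta_{k,\lambda})
\]
are independent with means $1/p_\lambda$. Hence the series
\[
 \psi(\theta)=\sum_{\lambda\ge1}\frac{a_\lambda(\theta)}{4\lambda}
\]
converges almost everywhere. We set $\psi=0$ where it diverges. Since $S_\theta$ determines $\theta$, we may regard $\psi$ as a Borel function of $k$-point sets, extended by zero.

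Fix $\lambda$ and write $\theta=(v,\theta')$, where $v\in\F_{p_\lambda}^k$ collects the coordinates with index $\lambda$. Since $\e(-a_\lambda/4)=-ia_\lambda$, almost everywhere
\[
 \e(-\lambda\psi(\theta))=\eta(\theta')\,\chi_\lambda(v_1+\dots+v_k)\qquad\text{with }|\eta|=1 .
\]
Let $u_1,\dots,u_k$ be complex Borel functions with $|u_l|\le1$. Splitting each into its real and imaginary part expresses $\re(\eta\prod_lu_l)$ as a sum of $2^k$ products $\prod_lr_l$. Each $r_l\in[-1,1]$ is $\re u_l(\theta_l)$ or $\im u_l(\theta_l)$, where $r_1$ also absorbs a coefficient that depends only on $\theta'$. Moreover $r_l=\E\,\mathrm{sign}(r_l-U_l)$ for independent $U_l$ uniform on $[-1,1]$, with $\mathrm{sign}(0)=1$.

Draw $\theta'$, one of the $2^k$ products and $U_1,\dots,U_k$ at random, and put $s(l,v_l)=\mathrm{sign}(r_l-U_l)$. Then
\begin{equation}\label{eq:round}
 \re\int\e(-\lambda\psi(\theta))\prod_lu_l(\theta_l)\,d\theta=2^k\,\E\,\beta_\lambda(s).
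\end{equation}
The right side is at most $\delta_\lambda$. As $u_1$ may be multiplied by any phase, this proves \eqref{eq:C1}.

Now take $u_l=\e(\lambda\,g\circ\iota_l)$, so that the left side of \eqref{eq:round} is $\re B_\lambda(g)$. The sign $s(l,v_l)$ depends on $g$ only through its value at the point $\iota_l(v_l,\theta_l')$. Let $T_\lambda$ be the set of these points for $(l,v_l)\in T_\lambda'$, and let $w_\lambda(g)=2^kw'_\lambda(s)$. By \eqref{eq:level} and \eqref{eq:round}, this weighted sample satisfies \eqref{eq:C2} with $c_\lambda=2^kc_\lambda'\le\delta_\lambda$, and
\[
 \E\bigl[\Phi(|T_\lambda|)\,w_\lambda(g)\bigr]\le\delta_\lambda\qquad\text{for all }g .
\]

Lemma~\ref{lem:construction} yields a kernel $\pi$ that is PIC for every $\rf$. The sum over $\lambda$ in \eqref{eq:pi} contributes at most $2\sum_\lambda\delta_\lambda=\epsilon$ to $\E[\Phi(|\rS|)\mid\rf]$. As $\Phi\ge1$, its probability is also at most $\epsilon$. The remaining term produces $k$ points whose data lie in $A_\psi$ almost surely.
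\end{proof}

\appendix
\section{Gaussian conditionals}\label{sec:gauss}

By \eqref{eq:kriging}, the kernel $\mu_{S,y}$ is measurable in $(S,y)$, weakly continuous in $y$ and concentrated on $\{f_S=y\}$. It is a conditional distribution of $\rf$ given $\rf_S=y$. We use the known plug-in property of sequential sampling \cite{bect,benning} in the following form.

\begin{lemma}[One more evaluation]\label{lem:step}
Let the data set $D=(\rS,Y)$ and the location $X$ be measurable with respect to a $\sigma$-algebra $\cF$, and assume $\Pr(\rf\in\cdot\mid\cF)=\mu_D$. Then
\[
 \Pr(\rf\in\cdot\mid\cF,\rf(X))=\mu_{D\cup\{(X,\rf(X))\}}.
\]
On $\{X\notin\rS\}$, the conditional density of $\rf(X)$ given $\cF$ is $p_{\rS\cup\{X\}}(Y,\cdot)/p_\rS(Y)$.
\end{lemma}

\begin{proof}
On $\{X\in\rS\}$ no information is added. For fixed $(S,y)$ and $x\notin S$, Gaussian conditioning gives
\[
 \mu_{S,y}=\int\mu_{S\cup\{x\},(y,z)}\,\frac{p_{S\cup\{x\}}(y,z)}{p_S(y)}\,dz ,
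\]
and the measure indexed by $z$ is concentrated on $\{f(x)=z\}$. This identity holds for all $(S,y,x)$ and is jointly measurable. By disintegration we may insert the $\cF$-measurable variables $(D,X)$.
\end{proof}

Adding a seed independent of $(\rf,\cF)$ to $\cF$ preserves the hypothesis. So the lemma can be iterated along any sequential design.

\section{Flexible covariance functions}\label{sec:flexible}

Brownian motion on $(0,\infty)$ is flexible because $H$ contains all smooth functions of compact support. For the squared exponential covariance on $\R^N$, the space $H$ contains no such function except zero. We use the Tur\'an--Nazarov inequality \cite{nazarov} instead. It states that there is an absolute constant $c_0$ such that
\[
 \sup_J|Q|\le\bigl(c_0|J|/|E|\bigr)^{n-1}\sup_E|Q|
\]
for every $Q(t)=\sum_{j=1}^na_j\exp(i\omega_jt)$ with complex $a_j$ and real $\omega_j$, every bounded interval $J$, and every $E\subseteq J$ of Lebesgue measure $|E|>0$.

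\begin{prop}[Stationary covariances]\label{prop:flexible}
Let $\X\subseteq\R^N$ and $\C(x,x')=\int\exp(i\langle\omega,x-x'\rangle)\varrho(\omega)\,d\omega$, where $\varrho$ is even, integrable and almost everywhere positive. Then $\rf$ is nondegenerate and flexible.
\end{prop}

\begin{proof}
For $a\in\R^S$ put $P(\omega)=\sum_{x\in S}a_x\exp(i\langle\omega,x\rangle)$. Then $a^T\C_Sa=\int|P|^2\varrho$, which is positive unless $a=0$. So $\rf$ is nondegenerate.

Suppose $|S|\le n$ and $\int|P|^2\varrho\le1$. Fix $\delta>0$ and a subset $B$ of the unit ball of positive measure on which $\varrho\ge\delta$. By Markov's inequality, $|P|^2\le2/(\delta|B|)$ on a subset of $B$ of measure at least $|B|/2$. This subset lies within distance $R=1+|\omega|$ of any given $\omega$. By polar coordinates, it meets some segment of length $R$ starting at $\omega$ in a set of length at least $cR^{1-N}$, where $c>0$ depends only on $B$ and $N$. The Tur\'an--Nazarov inequality on this segment gives
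\begin{equation}\label{eq:turan}
 |P(\omega)|\le c_n(1+|\omega|)^{N(n-1)},
\end{equation}
with $c_n$ independent of $S$ and $a$.

Let $b\in C_c^\infty(\R^N)$ be real, and write $b(x)=\int\exp(i\langle\omega,x\rangle)\hat b(\omega)\,d\omega$. Define $h_j$ by restricting this integral to $\{\varrho>1/j\}$. Then $h_j$ is real and $h_j\to b$ pointwise. Moreover $h_j\in H$, since $\int_{\varrho>1/j}|\hat b|^2/\varrho<\infty$. For $|S|\le n$, inequality \eqref{eq:turan} gives
\[
 \|h_j\|_S=\sup_{a^T\C_Sa\le1}\sum_{x\in S}a_xh_j(x)
 \le c_n\int|\hat b(\omega)|(1+|\omega|)^{N(n-1)}\,d\omega<\infty ,
\]
uniformly in $j$ and $S$. So the restriction of every such $b$ to $\X$ is admissible, and $\rf$ is flexible.
\end{proof}

\end{document}
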